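# ON LINEAR CHARACTERIZATIONS AT POINTS OF BOUNDED DENOMINATOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Karp and Papadimitriou proved that the polytopes of an NP-complete optimization problem have no small description in NP unless NP = co-NP, and no small polynomial-time generator of violated inequalities unless P = NP. We ask how far these theorems extend, for zero-one problems in $n$ variables, when only points with common denominator at most $q$ must be cut off.

We show that such a partial description in NP yields proofs of optimality checkable in time $\exp(O(n\log^8 n/q))$ times a polynomial. Under the nondeterministic exponential time hypothesis, the exponent is optimal up to logarithmic factors. Unconditionally, for every $\delta<1$ we construct an NP-complete problem with a polynomial-time generator for $q=n^\delta$. Finally, a polynomial-time generator for $q=2^{\epsilon n}$ puts a problem in P. One for $q=2^{n^\delta}$ need not, if a decoding problem in ideal lattices is hard.

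Key Words: zero-one polytopes, separation, co-NP, flatness theorems, list recovery.

## 1. INTRODUCTION

Every zero-one optimization problem has an easily recognized system of inequalities that is correct at integer points, since each infeasible corner of the cube can be cut off separately. (The sizes of systems correct at integer points are studied in [15].) A system that is correct at all points is another matter. Karp and Papadimitriou [16] showed that if such a system has small coefficients and belongs to NP, then the problem is in co-NP. If its violated members can be generated efficiently, then the problem is in P; see also [12].

Between these extremes lie systems that are correct at all points with common denominator at most $q$. The proofs in [16] give no information about them when $q$ is moderate. The first proof uses linear programming duality, and a partial system may have the wrong optimum. The second calls the generator at points of very high precision. In this note we locate the denominators at which each conclusion stops being true.

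Our main result concerns the first theorem. A description in NP that is correct up to denominator $q$ gives proofs of optimality whose checking time is exponential only in $n/q$, apart from logarithmic factors. In the other direction, satisfiability with $t$ variables embeds in dimension about $qt$, with a polynomial-time generator for denominators up to $q$. Thus $n/q$ is the right exponent, unless unsatisfiable formulas have proofs checkable in subexponential time. In particular, denominator $n^{1-\epsilon}$ is attainable for an NP-complete problem, while $n^{1+\epsilon}$ is not unless NP = co-NP. The example is built for the purpose, and we make no such claim for the traveling-salesman polytope.

The closest earlier methods refute integer programs by flatness theorems [7], [18], [23]. They readily give short proofs when $q$ exceeds the flatness constant, which is at least $n$. For $q=n^\delta$ with $\delta<1$, however, their bounds allow about $n/q$ branches at each of about $n$ levels, which is no better than enumeration. Recent improvements of the flatness theorems [19], [27] do not change this.

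We branch on subspaces, following the scheme of Dadush used by Reis and Rothvoss [23]. The new step is to find a projection, of some dimension $d$, whose lattice points can be listed, with a proof that none is missing, in time roughly $\exp(d/q)$. For this we adapt the Fourier certificates of Aharonov and Regev [2], in the higher-moment form that Aggarwal et al. [1] devised for the Euclidean closest vector problem.

The second theorem of [16] has a different threshold. A variant of Lenstra's algorithm shows that denominator $2^{\epsilon n}$ suffices for membership in P. We then give knapsack problems with polynomial-time generators for denominator $2^{n^\delta}$ that are as hard as a worst-case decoding problem in ideal lattices. Some lattice assumption is unavoidable here: any such example outside P implies that short lattice vectors are hard to find.

## 2. ZERO-ONE PROBLEMS AND PARTIAL DESCRIPTIONS

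We use the framework of [16]. A *zero-one problem* $C$ assigns to each string $z$ of a language $L$ a dimension $n=n(z)$ and a set $S(z)\subseteq\{0,1\}^n$. The language, the dimension and membership in $S(z)$ can be checked in polynomial time. The decision problem is

$$D(C)=\{\langle z,c,k\rangle : z\in L,\ c\in\mathbb Z^n,\ k\in\mathbb Z,\ c\cdot x\ge k\text{ for some }x\in S(z)\}.$$

We call such an $x$ a *solution*. We write CH for convex hull, $s$ for the length of the input, and $\lambda=\log_2(2n)$. Unmarked norms are Euclidean.

Let $q=q(z)$ be a positive integer computable in time polynomial in $|z|+n$. A *$q$-point* is a point $p$ such that $q'p$ is integral for some integer $q'$ with $1\le q'\le q$.

**Definition 1** A *$q$-description* of $C$ is a set $F$ of triples $\langle z,f,g\rangle$ such that:

(i) $f$ and $g$ are integral, of length polynomial in $|z|+n$;

(ii) $f\cdot x\le g$ holds on $S(z)$;

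(iii) every $q$-point of $[0,1]^n$ outside $\mathrm{CH}(S(z))$ violates one of the inequalities belonging to $z$.

**Definition 2** A *$q$-generator* takes $z\in L$ and a $q$-point $p\in[0,1]^n$. It answers "O.K." if $p\in\mathrm{CH}(S(z))$. Otherwise it returns an integral inequality valid on $S(z)$ and violated by $p$.

The outputs of a polynomial-time $q$-generator form a $q$-description in NP, since one can guess $p$.

Our algorithms repeatedly pass to affine subspaces. To keep the numbers short we use the decomposition of Frank and Tardos [10], which serves a similar purpose in [8].

**Lemma 1** Given a rational equation $a\cdot x=b$, one can compute in polynomial time a system of integral equations, with coefficients of $O(n^2)$ bits, that implies it and has the same zero-one solutions.

**Proof** Put $w=(a,-b)$ and $\hat x=(x,1)$. While $w\ne0$, scale it so that $\|w\|_\infty=1$. Simultaneous approximation [17] gives an integer $1\le\theta\le2^{O(n^2)}$ and an integer vector $v$ with $\|\theta w-v\|_\infty\le1/(n+2)$. Output $v\cdot\hat x=0$ and replace $w$ by $\theta w-v$.

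If $x$ is zero-one and $w\cdot\hat x=0$, then $|v\cdot\hat x|<1$. Hence both $v$ and the new $w$ vanish at $\hat x$. At each step the support of $w$ shrinks, and its common denominator after scaling does not grow. The original $w$ is in the span of the output vectors. □

A *small flat* is an affine subspace given by at most $n$ such equations. By Hermite normal form, we can either find that it has no integer point, or write it as $\{x_0+Hu:u\in\mathbb R^m\}$ so that its integer points correspond exactly to $u\in\mathbb Z^m$.

Given $d$ independent equations in $u$, Lemma 1 lets us *restrict* the flat by them. The result is empty or a small flat of dimension at most $m-d$. It contains every zero-one point of the old flat that satisfies the equations.

## 3. THE COMPUTATIONAL COMPLEXITY OF $q$-DESCRIPTIONS

**Theorem 1** If a zero-one problem $C$ has a $q$-description in NP, then the complement of $D(C)$ is accepted nondeterministically in time

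$$s^{O(1)}\exp\big(O(n\lambda^8/q)\big).$$

**Corollary 1** If $D(C)$ is NP-complete and $C$ has a $q$-description in NP with $q=\Omega(n\lambda^7)$, then NP = co-NP. □

Fix an input $\langle z,c,k\rangle$ and a small flat $\{x_0+Hu\}$ of dimension $m\ge1$. Let $Q\subset\mathbb R^m$ be the set of $u$ for which $x=x_0+Hu$ satisfies

$$0\le x\le1,\qquad c\cdot x\ge k,\qquad f\cdot x\le g\quad\text{for all }\langle z,f,g\rangle\in F. \tag{1}$$

Every solution in the flat gives an integer point of $Q$. If the input is not in $D(C)$, then $Q$ has no $q$-point, because such a point would give a point of $\mathrm{CH}(S(z))$ of value at least $k$.

As in [16], any linear consequence of (1) and of further explicit inequalities can be certified in nondeterministic polynomial time, and so can infeasibility. One guesses at most $n+1$ constraints, proofs of their membership in $F$, and Farkas multipliers.

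Below, a procedure *certifies* a statement if the statement is true whenever the procedure does not reject. The hypotheses of Lemmas 3 and 4 serve only to ensure that some short computation succeeds, so they need not be checked.

We now state the geometric results that we use. For a convex body $K$ symmetric about the origin, let $w(K)=\mathbb E\max_{x\in K}g\cdot x$, with $g$ standard Gaussian. Every point of $K$ has norm at most $2w(K)$, and $w(TK)\le\|T\|w(K)$ for linear $T$. The covering radius $\mu(\Lambda,K)$ is the least $r$ such that $\Lambda+rK$ is the whole space. The following hold in each dimension $h\le n$.

**(A)** [23, Theorems 3 and 8] For a lattice $\Lambda$ and any convex body $K$, let $r(\Lambda,K)$ be the maximum of
$$(\det\Pi\Lambda/\operatorname{vol}\Pi K)^{1/\operatorname{rank}\Pi}$$
over nonzero orthogonal projections $\Pi$ for which $\Pi\Lambda$ is a lattice. Then $r\le\mu\le O(\lambda^3)\,r$. If $\max_Ky\cdot x-\min_Ky\cdot x\ge1$ for all nonzero $y$ in the dual lattice $\Lambda^*$, then $\mu=O(h\lambda^2)$.

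**(B)** (See [3].) Every convex body satisfies $\operatorname{vol}(K-K)\le4^h\operatorname{vol}K$ (Rogers–Shephard). If $K$ is symmetric, then $(\operatorname{vol}K)^{1/h}=O(w(K)/h)$ (Urysohn). Moreover, some invertible linear image $K'$ of a symmetric $K$ satisfies $w(K')=O(h\lambda)(\operatorname{vol}K')^{1/h}$ (Figiel, Tomczak-Jaegermann, Lewis, Pisier).

**(C)** [22] If all sublattices of $\Lambda$ have determinant at least 1, then $\sum_{v\in\Lambda}e^{-\pi\tau^2\|v\|^2}\le3/2$ for some $1\le\tau=O(\lambda)$.

**(D)** [20, Theorem 1.4] Let $K$ be symmetric, let $G$ be a $\kappa\times h$ matrix of independent random signs, and let $\theta\ge1$. With probability at least $1-e^{-\theta^2}$,
$$\big|\|Gx\|-\sqrt\kappa\|x\|\big|=O(\theta\,w(K))\quad\text{for all }x\in K.$$

The proof of Theorem 1 has three steps. We project $Q$, cover the projection by balls, and list the lattice points in each ball.

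**Lemma 2** Suppose that $Q$ is full-dimensional and has no $q$-point, and that every nonzero integral linear form varies by at least 1 on $Q$. Then there are an integral $d\times m$ matrix $M$ of rank $d\ge1$ and a nonsingular rational $d\times d$ matrix $B$, both of size $s^{O(1)}$, such that

(a) $q=O(d\lambda^5)$;

(b) $\sum_{v\in B\mathbb Z^d}e^{-\pi\|v\|^2/2}\le3/2$;

(c) $w(BM(Q-Q))=O(d\lambda^6/q)$.

**Proof** Since $qQ$ has no integer point, $\mu(\mathbb Z^m,Q)\ge q$. Put $K=Q-Q$ and $r=r(\mathbb Z^m,K)$. By (A) and (B), $r=\Omega(q/\lambda^3)$.

Let $(\Lambda_0,K_0)$ be a projection attaining $r$, of dimension $h$. The dual of $\Lambda_0$ is contained in $\mathbb Z^m$, so (A) gives $r\le\mu(\Lambda_0,K_0)=O(h\lambda^2)$. Hence $q=O(h\lambda^5)$.

Ratios of determinant to volume are invariant under invertible linear maps. By (B) we may therefore assume that
$$\det\Lambda_0=1,\qquad w(K_0)=O(h\lambda/r).$$

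For a number $\alpha>1$ to be chosen, let $\Lambda_1$ minimize $\alpha^{\operatorname{rank}\Lambda_1}\det\Lambda_1$ among the sublattices of $\Lambda_0$. The zero lattice is allowed and has value 1. Then $\Lambda_1$ is primitive, and its rank $j$ is less than $h$. Project along its span to obtain $(\Lambda_2,K_2)$, of dimension $d=h-j$.

By minimality, $\det\Lambda_2=1/\det\Lambda_1\ge\alpha^j$. Also, a sublattice of $\Lambda_2$ of rank $i$ has determinant at least $\alpha^{-i}$, as one sees by comparing its preimage with $\Lambda_1$.

The maximality of $r$ and Urysohn's inequality give an absolute constant $A_1\ge1$ such that

$$r^d\ \ge\ \frac{\det\Lambda_2}{\operatorname{vol}K_2}\ \ge\ \alpha^j\Big(\frac{dr}{A_1h\lambda}\Big)^d.$$

Thus $\alpha^j\le(A_1\lambda)^d(1+j/d)^d\le(A_1\lambda)^de^j$. Choosing $\alpha=3A_1\lambda$ forces $j\le d$. So $h\le2d$, and (a) follows.

Now (C) applies to $\alpha\Lambda_2$. Scale by $2\tau\alpha=O(\lambda^2)$, and let $T:\mathbb R^m\to\mathbb R^d$ be the composite of all the maps used. The lattice $T\mathbb Z^m$ has determinant at least 1, and

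$$\sum_{v\in T\mathbb Z^m}e^{-\pi\|v\|^2/4}\le3/2,\qquad w(TK)=O(d\lambda^6/q).$$

It remains to bound the sizes. The inequalities defining $Q$ have polynomial size, so $K$ contains a ball of radius $2^{-s^{O(1)}}$ about the origin. The bound on $w(TK)$ then gives $\|T\|\le2^{s^{O(1)}}$. The columns of $T$ include $d$ independent lattice vectors, so $T\mathbb Z^m$ has a basis $B_0$ with columns of length at most $d\|T\|$. As $|\det B_0|\ge1$, we also have $\|B_0^{-1}\|\le2^{s^{O(1)}}$.

Take $M=B_0^{-1}T$, and take a rational $B$ of polynomial size with $\|BB_0^{-1}-I\|\le1/10$. Then (b) and (c) hold. □

In the next two lemmas, $\kappa$ is an integer with $4\le\kappa\le s^{O(1)}$, and $R=9\sqrt\kappa$.

**Lemma 3** Let $X=BMQ$, and suppose that $\kappa\ge A_2\sqrt\lambda\,w(X-X)$ for a suitable absolute constant $A_2\ge1$. In nondeterministic time $s^{O(1)}(d\kappa)^{O(\kappa)}$ one can list $(d\kappa)^{O(\kappa)}$ points of polynomial size and certify that the balls of radius $R$ about them cover $X$.

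**Proof** Put $N=40d^2$. Guess $\kappa\times d$ sign matrices $G_0,\dots,G_N$, and verify that

$$\sum_{i=1}^NG_i^TG_i-\tfrac12N\kappa I\quad\text{is positive semidefinite.} \tag{2}$$

Certify that $G_0X$ lies in a box with integer corners, and divide the box into unit cubes. For each cube, let $X'$ be the part of $X$ that $G_0$ maps into it. Either certify that $X'$ is empty, or list a point $b$ and certify that

$$\nu\cdot G_i(x-b)\le3\kappa\quad\text{on }X' \tag{3}$$

for all $i\ge1$ and all $\nu\in\kappa^{-1}\mathbb Z^\kappa$ with $\|\nu\|\le1$. These are all linear statements about $Q$.

Every unit vector is within $1/2$ of such a $\nu$, by rounding toward zero. So (3) gives $\|G_i(x-b)\|\le6\kappa$, and then (2) gives $\|x-b\|^2\le72\kappa<R^2$. The procedure is therefore sound.

To see that it can succeed, choose the signs at random. The expected squared Frobenius distance from $(N\kappa)^{-1}\sum_{i\ge1}G_i^TG_i$ to $I$ is $d(d-1)/(N\kappa)\le1/160$. Hence (2) fails with probability at most $1/40$. By (D) with $\theta^2=\ln(10(N+1))$, with probability at least $9/10$ we have

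$$\big|\|G_ix\|-\sqrt\kappa\|x\|\big|\le\kappa\qquad(0\le i\le N,\ x\in X-X).$$

Fix matrices with both properties, and let $b$ be any point of $X'$ of polynomial size. For $x\in X'$ we have $\|G_0(x-b)\|\le\sqrt\kappa$. Therefore $\|G_i(x-b)\|\le\sqrt\kappa+2\kappa$, which gives (3).

The box needs sides of length only $O(\kappa\sqrt d)$, and there are at most $(2\kappa+1)^\kappa$ vectors $\nu$. The stated bounds follow. □

**Lemma 4** Suppose that $\Lambda=B\mathbb Z^d$ satisfies (b), and let $b$ be a point of polynomial size. In nondeterministic time $s^{O(1)}(d\kappa)^{O(\kappa)}$ one can list $(d\kappa)^{O(\kappa)}$ points of $\Lambda$ and certify that the list includes all points of $\Lambda$ within distance $R$ of $b$.

**Proof** The test below is adapted from [1], [2]. Write $\rho(u)=e^{-\pi u\cdot u}$, and extend $\rho$ to sets by summation. Put

$$\varepsilon=e^{-\pi R^2}/8,\qquad D=600R^2,\qquad\eta=\varepsilon\,(3R(d+1))^{-D}.$$

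Here $D$ is an even integer and $1/\eta=(d\kappa)^{O(\kappa)}$. Guess a sublattice $\Lambda'$ of finite index in $\Lambda$, and a nonempty multiset $Y$ of vectors in its dual. The function

$$\phi_Y(u)=\frac1{|Y|}\sum_{y\in Y}\cos(2\pi y\cdot u)$$

is periodic modulo $\Lambda'$. Perform two checks.

(i) Verify that each Taylor coefficient of $\phi_Y$ at 0, of degree at most $D$, is within $\eta$ of the corresponding coefficient of $\rho$.

(ii) For each coset $a+\Lambda'$ in $\Lambda$, either list a point of the coset within $2R$ of $b$, or verify that $\phi_Y(b-a)\le3\varepsilon$.

*Soundness.* On the whole real line, the cosine lies between its Taylor polynomials of degrees $D-2$ and $D$, always in the same order. The same therefore holds for $\phi_Y$.

Let $\|u\|\le3R$. There are at most $(d+1)^D$ monomials of degree at most $D$. By (i), each of the two Taylor polynomials of $\phi_Y$ is within $\varepsilon$, at $u$, of its counterpart for $\rho$. That counterpart differs from $\rho(u)$ by at most $(9\pi R^2)^j/j!$ for some $j\ge300R^2$, which is less than $\varepsilon$. Hence

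$$|\phi_Y(u)-\rho(u)|\le2\varepsilon\qquad(\|u\|\le3R). \tag{4}$$

If $\Lambda'$ had a nonzero vector of length at most $3R$, some multiple $u$ of it would have $1\le\|u\|\le3R$. Then $\phi_Y(u)=1$, contrary to (4).

Now let $x\in a+\Lambda'$ be within $R$ of $b$. By (4), $\phi_Y(b-a)=\phi_Y(b-x)\ge6\varepsilon$. So (ii) lists a point of this coset. That point is within $3R$ of $x$, and hence equals $x$.

*Choice of $\Lambda'$.* Let $\Delta^2=A_3\kappa\log(d\kappa)$, where $A_3$ is a large constant. By (b), the number $N_0$ of nonzero vectors of $\Lambda$ of length at most $\Delta$ is at most $e^{\pi\Delta^2/2}$. Choose a prime $p$ with $N_0<p\le2N_0+2$.

None of these vectors has the form $pv$ with $v\in\Lambda$, since $v,2v,\dots,pv$ would then all be counted. A random homomorphism $\Lambda\to\mathbb Z/p$ thus vanishes on each of them with probability $1/p$, and some homomorphism vanishes on none. Let $\Lambda'$ be its kernel. Its index is at most $p=(d\kappa)^{O(\kappa)}$, and its nonzero vectors are longer than $\Delta$.

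*Choice of $Y$.* Draw $y$ from the dual of $\Lambda'$ with probability proportional to $\rho(y)$. Poisson summation gives

$$\phi(u):=\mathbb E\cos(2\pi y\cdot u)=\frac{\rho(\Lambda'+u)}{\rho(\Lambda')}.$$

It also shows that translating a lattice cannot increase its Gaussian mass [4]. Both sides above are entire functions of $u$, and

$$\phi(u)-\rho(u)=\frac{\rho(u)}{\rho(\Lambda')}\sum_{v\in\Lambda'\setminus\{0\}}\rho(v)\big(e^{-2\pi v\cdot u}-1\big).$$

For $\|v\|\ge\Delta\ge8$ we have $\|v\|^2-2\|v\|\ge\|v\|^2/2+\Delta^2/4$. So (b) gives $|\phi(u)-\rho(u)|\le e^{\pi-\pi\Delta^2/4}$ on the complex unit ball. Apply Cauchy's estimate on the polydisc of radius $d^{-1/2}$. The coefficients of $\phi-\rho$ of degree at most $D$ are bounded by $d^{D/2}e^{\pi-\pi\Delta^2/4}$, which is at most $\eta/4$ when $A_3$ is large.

If a coset $a+\Lambda'$ has no point within $2R$ of $b$, then

$$\phi(b-a)\le e^{-2\pi R^2}\sum_{v\in\Lambda'}e^{-\pi\|v+b-a\|^2/2}\le\tfrac32e^{-2\pi R^2}\le\varepsilon.$$

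It remains to replace $\phi$ by a sample mean. Completing the square gives $\mathbb E\,e^{\pm2\pi y_i}\le e^\pi$, and hence $\mathbb E(2\pi y_i)^{2D}\le e^\pi(2D)!$. A Taylor coefficient of $\cos(2\pi y\cdot u)$ of degree at most $D$ is bounded by $\max(1,2\pi\|y\|_\infty)^D$. Its second moment is therefore $(d\kappa)^{O(\kappa)}$.

By Chebyshev's inequality and a union bound, some sample $Y$ of size $(d\kappa)^{O(\kappa)}$ has all these coefficients within $\eta/4$ of their means, and all the values $\phi_Y(b-a)$ within $\varepsilon$ of theirs. Checks (i) and (ii) then hold with margins $\eta/2$ and $\varepsilon$, so polynomially many digits suffice to verify them. The quadratic coefficients give $\|y\|^2\le d|Y|$ on $Y$. Since $Y\subset p^{-1}\Lambda^*$, its members have polynomial size. □

**Proof of Theorem 1** Malformed inputs are accepted at once. Otherwise we run the following procedure on the flat $\mathbb R^n$, and accept if all its calls succeed.

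**Algorithm A** (on a small flat of dimension $m$)

(i) If the flat has no integer point, succeed. If $m=0$, succeed exactly when its point is not a solution. Otherwise choose one of (ii)–(iv).

(ii) Certify that $Q$ is empty.

(iii) Guess a nonzero $a\in\mathbb Z^m$, and certify that on $Q$ the form $a\cdot u$ stays in an interval of length less than 1. If the interval contains an integer $\beta$, recur on the restriction by $a\cdot u=\beta$.

(iv) Guess $M$, $B$ and $\kappa$, and verify that both matrices have rank $d$. Apply Lemma 3, and apply Lemma 4 to each ball. For every listed lattice point $v$, recur on the restriction by $BMu=v$.

A solution in the current flat always survives into some recursive call. So no member of $D(C)$ is accepted.

Suppose that the input is not in $D(C)$. If $Q$ is empty, use (ii). If some nonzero integral form varies by less than 1 on $Q$, use (iii). The form can be taken of polynomial size. Indeed, if $Q$ is not full-dimensional, one of its constraints will do. Otherwise $Q$ contains a ball of radius $2^{-s^{O(1)}}$, which bounds $\|a\|$.

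In the remaining case Lemma 2 applies. Use (iv) with $\kappa=\lceil A_4d\lambda^{13/2}/q\rceil$ for a large constant $A_4$. By (a), $4\le\kappa=O(d\lambda^{13/2}/q)$, and by (c) the hypothesis of Lemma 3 holds. Since $\log(d\kappa)=O(\lambda)$, there are at most $\exp(A_5d\lambda^8/q)$ recursive calls, for an absolute constant $A_5$. Each has dimension at most $m-d$.

By induction, the recursion tree has at most $\exp(A_5n\lambda^8/q)$ leaves, and its depth is at most $n+1$. All the flats are small, so the polynomial size bounds do not deteriorate with depth. Each node takes time $s^{O(1)}\exp(O(n\lambda^8/q))$, and the theorem follows. □

## 4. HARD PROBLEMS WITH EFFICIENT $q$-GENERATORS

We now show that the ratio $n/q$ in Theorem 1 is essential.

**Theorem 2** There are a constant $a$ and a zero-one problem $C^*$ with the following properties. Its strings $z$ consist of a 3-CNF formula $\psi$ in $t$ variables and an arbitrary positive integer $q$ written in unary.

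(i) The dimension is $n=qt\ell^a$, where $\ell=\lceil\log_2(qt)\rceil+O(1)$, and $\mathrm{CH}(S(z))$ is full-dimensional.

(ii) The formula $\psi$ is satisfiable if and only if some $x\in S(z)$ has $\sum_jx_j\ge2$.

(iii) $C^*$ has a polynomial-time $q$-generator.

The *nondeterministic exponential time hypothesis* (NETH; see [5]) asserts that the unsatisfiable 3-CNF formulas in $t$ variables cannot be accepted in nondeterministic time $2^{o(t)}$.

**Corollary 2** For each rational $0<\delta<1$, some NP-complete zero-one problem with full-dimensional polytopes has a polynomial-time $\lfloor n^\delta\rfloor$-generator.

**Corollary 3** Assume NETH. Restrict $C^*$ to $q=q(t)$, where $q(t)=2^{o(t)}$ is computable in time polynomial in $t$. Then the complement of its decision problem cannot be accepted in nondeterministic time $s^{O(1)}\exp(o(n/(q\lambda^a)))$.

The construction rests on the observation that a $q$-point of a standard simplex has at most $q$ nonzero coordinates. We place the truth assignments at vertices of a product of simplices, in such a way that every face with so small a support contains only a short, computable list of them.

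The code that does this is assembled from known parts: the expanders and extractors of [13], their use in group testing [6], and the recursive decoding of [21]. We need its length to be nearly linear in both $q$ and $t$.

**Lemma 5** There is a map $E:\{0,1\}^t\to\{0,1\}^n$, with $n$ as in Theorem 2, and a partition of the coordinates into at least two blocks, such that each $E(\xi)$ has exactly one 1 in each block. In time polynomial in $qt$ one can evaluate $E$. In the same time, given a set $T$ with at most $q$ coordinates in each block, one can list all $\xi$ for which $E(\xi)$ is supported in $T$.

**Proof** By padding we may assume that $t$ is a power of two. Put $\ell=\lceil\log_2(qt)\rceil+\ell_0$, with $\ell_0$ a large constant. We first encode strings of a given length $b\le t$.

Let $\sigma=4\ell$, and let $\mathbb F$ be a field of characteristic 2 with $2b\sigma\le|\mathbb F|<4b\sigma$. Fix an irreducible polynomial $P$ of degree $b$ over $\mathbb F$; it can be found deterministically in polynomial time [25]. Regard a string $\xi$ as a polynomial of degree less than $b$, and for $y\in\mathbb F$ put

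$$\pi_y(\xi)=\big((\xi^{2^i}\bmod P)(y)\big)_{0\le i<\sigma}.$$

By [13, Theorem 3.3], any $K\le2^\sigma$ distinct strings give at least

$$(|\mathbb F|-(b-1)\sigma)K\ \ge\ |\mathbb F|K/2 \tag{5}$$

distinct pairs $(y,\pi_y(\xi))$. Each symbol $\pi_y(\xi)$ has between $4\ell$ and $O(\ell^2)$ bits.

By [13, Theorem 1.5], there is a number $J=\ell^{O(1)}$ of seeds with the following property. For every $r$ with $2r$ at most the symbol length, there is a polynomial-time extractor $\mathrm{Ext}$ with $r$ output bits, for min-entropy $2r$ and error $1/4$. In particular, any $2^{2r}$ symbols, taken with all seeds, produce more than half of the $2^r$ outputs. Choose $r$ with $2qJ\le2^r<4qJ$. If $\ell_0$ is large, then $2^{2r}\le2^{3\ell}$.

For each $y\in\mathbb F$ and each seed $j$, create a block of $2^r$ coordinates, and put its 1 in position $\mathrm{Ext}(\pi_y(\xi),j)$. The total length is $|\mathbb F|J2^r=qb\,\ell^{O(1)}$.

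Suppose that $T$ allows at most $q$ positions in each block. For fixed $y$ it allows at most $qJ\le2^r/2$ outputs in all, so fewer than $2^{3\ell}$ symbols are compatible with $T$ at $y$. By (5), fewer than $2^{3\ell+1}$ strings are compatible with $T$.

Now let $E(\xi)$ be the concatenation of these encodings for the restrictions of $\xi$ to all dyadic intervals of $\{1,\dots,t\}$. Its length is $qt\,\ell^{O(1)}$. Adding unused coordinates to one block makes it exactly $qt\ell^a$.

To decode, work upward from the intervals of length one. For each interval, try all concatenations from the lists of its two halves, and keep those compatible with its own blocks. Every list has fewer than $2^{3\ell+1}=(qt)^{O(1)}$ members. □

**Proof of Theorem 2** With $e_j$ denoting the unit vectors, put

$$S(z)=\{0,e_1,\dots,e_n\}\cup\{E(\xi):\xi\text{ satisfies }\psi\}.$$

Membership is decidable in polynomial time by Lemma 5. Properties (i) and (ii) are immediate.

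Let $p$ be a $q$-point of the cube. On $S(z)$ the coordinates in each block sum to at most 1. If $p$ violates one of these inequalities, return it. Otherwise the support $T$ of $p$ has at most $q$ coordinates in each block, and Lemma 5 lets us list the set $S_T$ of all members of $S(z)$ supported in $T$.

By nonnegativity, $p\in\mathrm{CH}(S(z))$ if and only if $p\in\mathrm{CH}(S_T)$. Linear programming either confirms this, or finds an integral inequality $f\cdot x\le g$ valid on $S_T$ and violated by $p$. In the latter case return

$$f\cdot x-(\|f\|_1+|g|)\sum_{j\notin T}x_j\le g.$$

The added term vanishes at $p$ and on $S_T$. At any other member of $S(z)$ the left side is at most $-|g|$. This proves (iii). □

**Proof of the Corollaries** For Corollary 2, take $q=t^j$ with $j/(j+1)>\delta$. Then $q\ge n^\delta$ for all sufficiently large $t$, and we admit only these $t$. Property (ii) is a polynomial reduction from satisfiability.

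For Corollary 3, remove repeated clauses, so that $s=2^{o(t)}$. Since $n/(q\lambda^a)=O(t)$, the stated running time would be $2^{o(t)}$, contrary to NETH. □

The choice $q=\lceil t^{\delta/(1-\delta)}\rceil$ in Corollary 3 gives $q=n^{\delta+o(1)}$. Thus, under NETH, the exponent in Theorem 1 is optimal up to logarithmic factors at each of these scales. The choice $q=2^{\lceil\sqrt t\rceil}$ gives, again under NETH, a problem outside co-NP that has a polynomial-time generator for $q=\Omega(n/\lambda^{a+2})$. This matches Corollary 1 up to logarithmic factors.

## 5. THE COMPUTATIONAL COMPLEXITY OF $q$-GENERATORS

A polynomial-time generator with $q\ge n\lambda^7$ places $D(C)$ in NP ∩ co-NP. Whether it places $D(C)$ in P depends on lattice reduction. The positive statement below is Lenstra's method [18], in the oracle form found in [12], [14], with attention paid to the denominators of the queries.

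**Theorem 3** Suppose that a deterministic polynomial-time algorithm finds, in every rational lattice of rank at most $n+1$, a nonzero vector at most $\gamma=\gamma(n)$ times as long as the shortest. If a zero-one problem $C$ has a polynomial-time $q$-generator, with $q\ge4n^3\gamma^3$ for all large $n$, then $D(C)\in\mathrm P$.

Block reduction [24] achieves $\gamma=O(2^{\epsilon n})$ for each fixed $\epsilon>0$. Hence:

**Corollary 4** If $C$ has a polynomial-time $q$-generator with $q\ge2^{\epsilon n}$ for some fixed $\epsilon>0$, then $D(C)\in\mathrm P$. □

**Proof of Theorem 3** Bounded $n$ is handled by enumeration. Otherwise we maintain a small flat containing all solutions. If it has no integer point, or has dimension $m\le1$, we finish directly. So it suffices to show how either to decide the input or to lower $m$.

In the coordinates $u$, run the shallow-cut ellipsoid method [12, Section 3.3]. It maintains an ellipsoid $\mathcal E=\{u:\|u-u_0\|_{\mathcal E}\le1\}$ containing all solutions. It reaches volume $q^{-m}$ in polynomial time, provided that at each step it is given an inequality valid for the solutions and violated by some $p$ with $\|p-u_0\|_{\mathcal E}\le1/(m+1)$.

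At each step, compute a rational $B$ with $\|u\|_{\mathcal E}\le\|Bu\|\le2\|u\|_{\mathcal E}$ for all $u$. Apply the assumed algorithm to the dual of $\Lambda=B\mathbb Z^m$. If it returns a vector $B^{-T}y$ shorter than $1/4$, then the integral form $y\cdot u$ varies by less than 1 on $\mathcal E$. We restrict the flat to its only possible integer value, or answer no if there is none.

By Minkowski's theorem, the dual has a nonzero vector of length at most $(m/2)(\operatorname{vol}\mathcal E)^{1/m}$. So this case occurs by the time the volume is $q^{-m}$.

Otherwise, all nonzero dual vectors have length at least $1/(4\gamma)$. The Euclidean covering radius times the shortest dual length is at most $m/2$ [4], so every point is within $2\gamma m$ of $\Lambda$. By [9], the assumed algorithm yields a polynomial-time $\gamma^2\sqrt m$-approximation to the closest lattice vector. Applying it to $qBu_0$ gives $p\in q^{-1}\mathbb Z^m$ with

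$$\|p-u_0\|_{\mathcal E}\le2\gamma^3m^{3/2}/q\le1/(m+1).$$

Test the $q$-point $x_0+Hp$ against the cube and against $c\cdot x\ge k$, and then call the generator. If the point passes all three tests, answer yes. If not, we have the required inequality. Should its left side be constant on the flat, there is no solution and we answer no. □

Our last example shows that Corollary 4 is nearly best possible, provided that the following problem is hard.

**Definition 3** The *ideal decoding problem with exponent $\theta$* has as input a power of two $N$, in unary, and integers $M,\alpha,b$ such that $M$ divides $\alpha^N+1$ and $M\ge2^{N^{1+\theta}}$. It is promised that some polynomial $e$ of degree less than $N$, with coefficients in $\{0,\dots,N-1\}$, satisfies $e(\alpha)\equiv b\pmod M$. The task is to find one.

This is worst-case bounded-distance decoding in the ideal $(M,X-\alpha)$ of $\mathbb Z[X]/(X^N+1)$. Decoding in such ideals underlies the cryptosystems of [11], [26]. We know of no classical polynomial-time algorithm for any $\theta<1$, but its hardness is an assumption.

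**Theorem 4** Let $0<\delta<\theta<1$ be rational. There is a zero-one problem $C$, in which each $S(z)$ is defined by a single linear equation, that has a polynomial-time $q$-generator for $q=2^{\lceil n^\delta\rceil}$. If $D(C)\in\mathrm P$, then ideal decoding with exponent $\theta$ can be done in polynomial time.

**Proof** Let $z=(N,M,\alpha,b)$ and $n=N\log_2N$. Here $N\ge2$ is a power of two written in unary, $M$ divides $\alpha^N+1$, and $M>(N^2q)^N$. The variables are $x_{ij}$, for $0\le i<N$ and $0\le j<\log_2N$. Put $e_i(x)=\sum_j2^jx_{ij}$, and let $S(z)$ be the set of zero-one solutions of

$$\sum_i(\alpha^i\bmod M)\,e_i(x)=b. \tag{6}$$

Let $p$ be a point of the cube with denominator $q'\le q$ that satisfies (6), and let $x\in S(z)$. We claim that $e_i(p)=e_i(x)$ for all $i$. The argument is the usual norm bound for ideals. The polynomial

$$y(X)=q'\sum_i\big(e_i(p)-e_i(x)\big)X^i$$

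has integer coefficients of absolute value at most $qN$, and $y(\alpha)\equiv0\pmod M$. Suppose that $y\ne0$. Since $X^N+1$ is irreducible, its resultant with $y$ is a nonzero integer. The resultant lies in the ideal of $\mathbb Z[X]$ generated by these two polynomials, so evaluation at $\alpha$ shows that $M$ divides it. But its absolute value is

$$\prod_{\zeta^N=-1}|y(\zeta)|\le(N^2q)^N<M.$$

This contradiction proves the claim. In particular, $|S(z)|\le1$.

The generator now works as follows. If $p$ violates (6), it returns the violated side of that equation. Otherwise the numbers $e_i(p)$ determine the only possible member of $S(z)$, which it tests. If $S(z)$ is empty, it returns $0\le-1$. If $S(z)=\{x\}$, it answers "O.K." when $p=x$, and otherwise separates $p$ from $x$ by one coordinate.

Finally, take an instance of ideal decoding, with $b$ reduced modulo $M$. Since $\delta<\theta$, we have $M>(N^2q)^N$ for all large $N$, and bounded $N$ is handled by enumeration. The promised polynomial satisfies (6) with right side $b+jM$ for some $0\le j<N^2$. Queries to $D(C)$ with objective 0 find such a $j$. Queries with unit objective vectors then read off the bits of the unique solution. □

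A lattice assumption cannot be avoided in such an example. By Theorem 3, if any zero-one problem with $D(C)\notin\mathrm P$ has a polynomial-time generator for $q\ge2^{n^\delta}$, then no deterministic polynomial-time algorithm finds lattice vectors within a factor $2^{n^\delta/4}$ of the shortest.

## REFERENCES

[1] Aggarwal, D., H. Bennett, Z. Brakerski, A. Golovnev, R. Kumar, Z. Li, S. Peters, N. Stephens-Davidowitz and V. Vaikuntanathan, "Lattice problems beyond polynomial time", STOC, 2023.

[2] Aharonov, D. and O. Regev, "Lattice problems in NP ∩ coNP", *Journal of the ACM* 52, 2005.

[3] Artstein-Avidan, S., A. Giannopoulos and V. Milman, *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.

[4] Banaszczyk, W., "New bounds in some transference theorems in the geometry of numbers", *Mathematische Annalen* 296, 1993.

[5] Carmosino, M., J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi and S. Schneider, "Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility", ITCS, 2016.

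[6] Cheraghchi, M., "Noise-resilient group testing: limitations and constructions", *Discrete Applied Mathematics* 161, 2013.

[7] Cook, W., C.R. Coullard and G. Turán, "On the complexity of cutting-plane proofs", *Discrete Applied Mathematics* 18, 1987.

[8] Dadush, D. and S. Tiwari, "On the complexity of branching proofs", arXiv:2006.04124.

[9] Dubey, C. and T. Holenstein, "Approximating the closest vector problem using an approximate shortest vector oracle", APPROX, 2011.

[10] Frank, A. and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization", *Combinatorica* 7, 1987.

[11] Gentry, C. and S. Halevi, "Implementing Gentry's fully-homomorphic encryption scheme", EUROCRYPT, 2011.

[12] Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] Guruswami, V., C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes", *Journal of the ACM* 56, 2009.

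[14] Jiang, H., "Minimizing convex functions with rational minimizers", arXiv:2007.01445.

[15] Kaibel, V. and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables", arXiv:1311.3255.

[16] Karp, R.M. and C.H. Papadimitriou, "On linear characterizations of combinatorial optimization problems", MIT/LCS/TM-154, 1980.

[17] Lenstra, A.K., H.W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients", *Mathematische Annalen* 261, 1982.

[18] Lenstra, H.W., "Integer programming with a fixed number of variables", *Mathematics of Operations Research* 8, 1983.

[19] Letwin, B., V. Reis and T. Rothvoss, "Strongly log-concave measures and lattices", arXiv:2610.29238.

[20] Liaw, C., A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets", arXiv:1603.00897.

[21] Ngo, H.Q., E. Porat and A. Rudra, "Efficiently decodable error-correcting list disjunct matrices and applications", ICALP, 2011.

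[22] Regev, O. and N. Stephens-Davidowitz, "A reverse Minkowski theorem", *Annals of Mathematics* 199, 2024.

[23] Reis, V. and T. Rothvoss, "The subspace flatness conjecture and faster integer programming", arXiv:2303.14605.

[24] Schnorr, C.P., "A hierarchy of polynomial time lattice basis reduction algorithms", *Theoretical Computer Science* 53, 1987.

[25] Shoup, V., "New algorithms for finding irreducible polynomials over finite fields", *Mathematics of Computation* 54, 1990.

[26] Smart, N.P. and F. Vercauteren, "Fully homomorphic encryption with relatively small key and ciphertext sizes", PKC, 2010.

[27] "The flatness and subspace flatness conjectures", preprint, arXiv:2612.28987.
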